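# Coded Data Rebalancing for Replicated Databases under Node Churn and Data Skew

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a database that keeps exactly $r\ge 3$ uncoded copies of every bit on $K$ nodes joined by a broadcast link. Coded rebalancing handles a node removal with communication load $\frac1{r-1}$, measured in units of the average node content. However, if each removed node is replaced by an empty one and exact balance is required, the load is $1$ and coding gains nothing. We study an unending sequence of such replacements when the expected content of a node may be anything up to $\sigma>1$ times the average. For worst-case removals, we prove that the optimal amortized load tends to $\frac2r$ as $K\to\infty$, with the file size allowed to grow. This value is attained with $\sigma\to1$. No interactive or nonlinear transmission scheme improves on it, even with no balance requirement. For uniformly random removals, we prove that the optimal load tends to $\frac1{r-1}+\frac{r-2}{r(r-1)(1+\tau)}$, where $\tau>0$ solves $e^\tau=\sigma(1+\tau)$, whenever $\sigma\le1.18$. For larger $\sigma$ this expression is achievable and is optimal up to a factor $1-\frac1{2r}$. If a departing node may transmit before it leaves, we determine both limits for every $\sigma>1$.

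## I. Introduction

Nodes of a storage cluster leave and are replaced throughout its life, a process known as *churn*. After each departure the lost copies must be restored. The system must also keep any node from holding much more than its share of the data, that is, it must control *data skew*. The communication spent on these two tasks is called data rebalancing.

Krishnan, Lalitha and Natarajan [1] formalized this problem for databases with replication factor $r$ on a broadcast link. They showed that the optimal load is $\frac1{r-1}$ for a node removal and $1$ for a node addition. Sushena Sree and Krishnan [2] obtained the same loads for decentralized databases, in which bits are placed at random and balance is required in expectation.

These results do not show that coding helps a cluster in steady operation. There every removal is followed by an addition, and the two schemes together have load $1+\frac1{r-1}$. Copying the lost bits to the new node is cheaper: it has load $1$, which is optimal under exact balance. But practical systems tolerate some skew. This raises two questions. What is the long-run cost of maintaining the database, and how does it depend on the skew that is tolerated?

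We study these questions for $r\ge3$. Storage is uncoded, and exactly $r$ copies are restored after every removal. The scheme does not know future removals. The expected content of each node is at most $\sigma$ times the average, where $\sigma>1$. This constraint is one-sided, so a new node need not be filled at once. The following statements concern the load per replaced node, optimized over the file size, as $K\to\infty$.

- **Worst-case churn (Theorem 1).** The optimal load is $\frac2r$ for every $\sigma\in(1,\infty]$. Uncoded transmission has load at least $1$, so the gain from coding is exactly $\frac r2$. An arbitrarily small skew gives the whole gain.
- **Uniformly random churn (Theorem 2).** Let $\tau>0$ solve $e^\tau=\sigma(1+\tau)$. The load $\frac1{r-1}+\frac{r-2}{r(r-1)(1+\tau)}$ is achievable. It is optimal on an explicit range that includes $1<\sigma\le1.18$. Beyond that range we prove a lower bound of $1-\frac1{2r}$ times this value, and leave the exact optimum open.
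- **Graceful removals (Theorems 1 and 2).** Suppose that the departing node may take part in the rebalancing. Then for every $\sigma>1$ the optimal load is $\frac{2r-1}{r^2}$ under worst-case churn and $\frac1r+\frac{r-1}{r^2(1+\tau)}$ under random churn.

The schemes divide the nodes into groups and keep a decentralized database within each group. Most lost bits are repaired inside their group by coded transmissions. The others are moved to another group, so that one broadcast bit writes $r$ copies.

The main difficulty is the converse. A single replacement can be handled with load $\frac1{r-1}$ and skew $\frac K{K-1}$, by leaving the new node empty. Filling new nodes later might even be free, because they can be the receivers in later repairs. We prove an entropy inequality (Lemma 7) that charges one set of transmissions both for repair and for the movement of data toward any chosen set of nodes. We then sum it over time with a suitable potential.

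The paper is arranged as follows. Section II gives the model and the basic rebalancing step. Sections III and IV treat worst-case and random churn. The entropy inequality is proved in Appendix A, and the two converses in Appendices B and C.

*Related work:* The closest works are [1] and [2], and our repair inside a group is the removal scheme of [2]. Its XOR transmissions come from coded caching [3] and coded distributed computing [4]. Rebalancing of cyclic databases is studied in [5]. The works [1], [2], [5] all restore balance after each event. The converse of [6] applies to any single data exchange. It depends only on how many nodes store and demand each bit, and so does not distinguish old nodes from new ones.

Luby [7] bounds the long-run repair traffic of erasure-coded storage with small overhead. Amortized cost, gradual filling of replacement nodes, and lower bounds from unpredictable failure sequences all appear there. The imbalance caused by random re-replication under churn is analyzed in [8]. Confining the copies of a bit to a small group of nodes was proposed in [9] to improve durability.

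Our converse uses two known tools. One is the chain-rule argument behind Shearer's inequality [10]. The other is an inequality for interactive communication of the kind given by Csiszár and Narayan [11]. We prove the forms that we need.

*Notations and Terminology:* We write $[n]=\{1,\dots,n\}$, and $A\setminus k$ for $A\setminus\{k\}$. For a set $A\subseteq[F]$ of bit indices, $\overline A=[F]\setminus A$ and $W_A=(W_i:i\in A)$. The indicator of an event is $\mathbb I(\cdot)$. Entropies are in bits.

## II. System Model

The file $W=(W_1,\dots,W_F)$ consists of independent uniform bits. There are $K>r\ge3$ nodes at all times, joined by a noiseless broadcast link.

**Definition 1 (Database).** A *database* on a node set $V$ is a collection $\{D_n\subseteq[F]:n\in V\}$ in which every index belongs to exactly $r$ of the sets. Node $n$ stores $W_{D_n}$.

Thus a node stores $\lambda F$ bits on average, where $\lambda=\frac rK$.

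### A. Node churn

The initial node set is $V_0=[K]$. In step $t\ge1$, a node $k_t\in V_{t-1}$ is removed and an empty node with label $K+t$ is added. This gives the set $V_t$. We call $(k_1,\dots,k_t)$ the *history*. The bits stored at $k_t$ are called *lost*, although $r-1$ copies of each survive.

Removals are *abrupt* if only the nodes of $V_t$ may transmit in step $t$. This is the model of [1], [2]. They are *graceful* if $k_t$ may also transmit. To treat both cases together, put

$$
\gamma=\begin{cases}r-1&\text{for abrupt removals,}\\ r&\text{for graceful removals,}\end{cases}\qquad c=1-\frac1\gamma .
$$

**Definition 2 (Rebalancing scheme).** A *scheme* uses a random seed that is common to all nodes and independent of $W$. For every $t\ge0$ it specifies a database $\{D_n^t:n\in V_t\}$, and for every $t\ge1$ a protocol for step $t$. Both are functions of the seed and of $(k_1,\dots,k_t)$.

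In the protocol, the bits broadcast so far determine whether the protocol ends and, if not, which node sends the next bit. That bit is a function of the earlier bits and of the sender's content. At the end, each node $n\in V_t$ recovers $W_{D_n^t}$ without error from the broadcast bits and its previous content. It keeps no other information about the value of $W$.

The placement is therefore known to all nodes. Protocols may be interactive and nonlinear. In particular, the definition covers schemes that rebalance once after the removal and again after the addition.

**Definition 3 (Skew).** A scheme has *skew at most* $\sigma\in[1,\infty]$ if $\mathbb E|D_n^t|\le\sigma\lambda F$ for every $t$, every history and every $n\in V_t$. The expectation is over the seed.

For $\sigma=1$ this is the balance condition of [2]. For $\sigma=\infty$ there is no constraint.

### B. Amortized communication load

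Let $l_t$ be the number of bits broadcast in step $t$. The *worst-case load* of a scheme is

$$
C_{wc}=\limsup_{T\to\infty}\ \max_{k_1,\dots,k_T}\ \frac1{T\lambda F}\sum_{t=1}^T\mathbb E(l_t).
$$

The *random-churn load* $C_{rand}$ is defined in the same way, with the maximum replaced by an average. In this average each $k_t$ is drawn uniformly from $V_{t-1}$, using fresh randomness. We write $C^*_{wc}(K,\sigma)$ and $C^*_{rand}(K,\sigma)$ for the infima over all $F$ and all schemes with skew at most $\sigma$.

Two benchmarks follow at once.

- If $\sigma=1$, the new node must learn $\lambda F$ bits in expectation, so both loads are at least $1$. This is attained by *copying*, which sends every lost bit to the new node.
- If only uncoded file bits are sent, then every lost bit must be sent. Hence $C_{wc}\ge C_{rand}\ge1$ for any skew.

### C. Cohort databases

**Definition 4 (Cohort database).** A *cohort database* is specified by disjoint node sets $G$, called *cohorts*, each with at least $r$ nodes, and by *levels* $\ell(G)\ge0$. The *mass* of $G$ is $|G|\ell(G)$, and the masses sum to $K$. Independently of the others, each bit chooses a cohort $G$ with probability $|G|\ell(G)/K$ and is stored on a uniformly random $r$-subset of $G$. Nodes outside all cohorts are empty and form the *pool*.

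A node of $G$ stores $\ell(G)\lambda F$ bits in expectation. The skew constraint therefore says that all levels are at most $\sigma$. In our schemes the cohorts and levels depend only on the history. Since bits are placed independently, the Chernoff bound also controls the actual content. For $0<\epsilon\le1$, a given node at a given time exceeds $(1+\epsilon)\sigma\lambda F$ bits with probability at most $e^{-\epsilon^2\lambda F/3}$.

Both schemes use the following *basic step* when a node $k$ is removed from a cohort $G$ of level $\ell$. It has an export probability $\rho$ and a distribution on destination cohorts. If $|G|=r$, we require $\rho=1$, and $G$ ceases to be a cohort. Each lost bit is treated independently as follows.

1. With probability $\rho$, the bit is *exported*. It chooses a destination cohort and a uniform $r$-subset of it. A surviving holder broadcasts the bit. The chosen nodes store it, and all other copies are deleted.
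2. Otherwise the bit is *repaired*. It chooses a uniform receiver $v$ among the nodes of $G\setminus k$ that do not hold it. Let $P$ consist of $v$ and the $r-1$ surviving holders. The bit is also given a sender $u$, which is a uniform surviving holder for an abrupt removal and is $k$ for a graceful one.

Repaired bits with the same $(P,u,v)$ form a packet $W_{P,u,v}$. For each pair $(P,u)$, node $u$ pads the $\gamma$ packets with zeros to a common length and broadcasts

$$
\bigoplus_{v\in P\setminus u}W_{P,u,v}.
$$

Each $v\in P\setminus u$ holds all of these packets except its own, and so decodes its own.

**Lemma 1.** *The basic step produces a cohort database. It moves mass $r\rho\ell$ from $G$ to the destination cohorts, in the proportions given by the chosen distribution. Its expected number of transmitted bits, divided by $\lambda F$, is at most*

$$
\ell\left(\frac1\gamma+c\rho\right)+\sqrt{\frac{\ell K}{F}\binom{|G|}{r}}. \tag{1}
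$$

*Proof:* The bits remain independent. A bit that lies in $G$ and is not lost is uniform on the $r$-subsets of $G\setminus k$. By symmetry, so is a repaired bit. An exported bit is uniform in its destination. Hence the result is a cohort database. A given bit is exported with probability $\rho\ell\lambda=r\rho\ell/K$, which gives the moved mass.

Exports cost $\rho\ell\lambda F$ bits in expectation. If $\rho<1$, let $g\le r\binom{|G|}r$ be the number of pairs $(P,u)$. All packet lengths are binomial with a common mean $\mu$, where $g\gamma\mu=(1-\rho)\ell\lambda F$. For $\gamma$ such lengths $Z_v$,

$$
\mathbb E\max_vZ_v\le\mu+\mathbb E\sqrt{\textstyle\sum_v(Z_v-\mu)^2}\le\mu+\sqrt{\gamma\mu}.
$$

Repairs therefore cost at most $(1-\rho)\ell\lambda F/\gamma+\sqrt{g\ell\lambda F}$ bits in expectation. Since $\rho+\frac{1-\rho}\gamma=\frac1\gamma+c\rho$, we obtain (1). ∎

Apart from any mass that the cohort itself receives as a destination, the choice $\rho=0$ preserves its mass and the choice $\rho=\frac1r$ preserves its level.

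## III. Coded Data Rebalancing for Worst-Case Churn

The scheme in this section lets a cohort shrink at constant level, and gathers new nodes into new cohorts that have room for the exports. Lemma 2 bounds its skew and load. Theorem 1 shows that it is asymptotically optimal.

### A. Coded data rebalancing scheme for worst-case churn

Fix an integer $b$ with $r<b<K$, and put $\sigma_b=\frac K{K-b}$. Initially there are $\lfloor K/b\rfloor$ cohorts of $b$ nodes, all with the same level. The remaining nodes form the pool.

> **Algorithm 1: step $t$ under worst-case churn**
>
> 1. Delete $k_t$ from its cohort or from the pool. If its cohort had exactly $r$ nodes, *dissolve* the cohort and assign the survivors to the pool. They keep their bits until line 3 is complete.
> 2. While the pool has at least $b$ nodes, make $b$ of them a new cohort of level $0$.
> 3. If $k_t$ belonged to a cohort, run the basic step. Use $\rho=1$ if the cohort was dissolved, and $\rho=\frac1r$ otherwise. Divide the exported mass among the cohorts so that no level exceeds $\sigma_b$.
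> 4. Put node $K+t$ in the pool.

**Lemma 2.** *Algorithm 1 can be carried out for every history and every $F$. It has skew at most $\sigma_b$, and*

$$
C_{wc}\le\sigma_b\left(\frac1\gamma+\frac cr+\frac1{b-r+1}\right)+\sqrt{\frac{\sigma_bK}{F}\binom br}. \tag{2}
$$

*Proof:* The initial cohorts contain more than $K-b$ nodes, so their level is at most $\sigma_b$. After line 2 of any step, the cohorts contain at least $(K-1)-(b-1)=K-b$ nodes. At level $\sigma_b$ they can hold the total mass $K$. No level rises before the exported mass is assigned. Hence the division in line 3 exists, and the skew bound follows by induction.

Consider the first term of (1). It is at most $\sigma_b(\frac1\gamma+\frac cr)$ in a step without a dissolution, and at most $\sigma_b$ in a step with one. A cohort is dissolved only at its $(b-r+1)$-th removal. So there are at most $\frac T{b-r+1}$ dissolutions in the first $T$ steps. Since cohorts have at most $b$ nodes, (2) follows. ∎

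**Theorem 1.** *For every $r\ge3$ and every $\sigma\in(1,\infty]$,*

$$
\lim_{K\to\infty}C^*_{wc}(K,\sigma)=\frac1\gamma+\frac cr=
\begin{cases}\dfrac2r&\text{for abrupt removals,}\\[2mm] \dfrac{2r-1}{r^2}&\text{for graceful removals.}\end{cases}
$$

*This limit is attained by schemes whose skew tends to $1$. Moreover, for every $K>r$ and every $F$, every scheme of any skew satisfies*

$$
C_{wc}\ge\frac{K}{\gamma\left\lceil\frac{rK}{r+\gamma-1}\right\rceil}. \tag{3}
$$

*Proof:* In Lemma 2 take $b=\lfloor\sqrt K\rfloor$, and let first $F$ and then $K$ tend to infinity. Then $\sigma_b\to1$, and the right side of (2) tends to $\frac1\gamma+\frac cr$. Inequality (3) is proved in Appendix B. Its right side tends to $\frac{r+\gamma-1}{r\gamma}=\frac1\gamma+\frac cr$. ∎

To come within a fixed $\epsilon$ of the limit for large $K$, it is enough by (2) to take $b$ constant and $F=O_{r,\epsilon}(K)$. This file size does not depend on the number of steps.

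**Example 1.** *Initialisation:* Let $r=3$ and $b=6$, with abrupt removals. Suppose that $\{1,\dots,6\}$ is a cohort of level $1$, and that another cohort has just been formed from empty nodes. We measure expected amounts in units of $\lambda F$ and ignore padding.

*Rebalancing:* Let node $6$ be removed. One third of its bits are exported to the empty cohort. This costs $\frac13$ and stores a total amount $1$ there. The other two thirds are repaired in pairs. For instance, node $1$ sends the XOR of a packet held by $\{1,2\}$ and meant for node $3$ with a packet held by $\{1,3\}$ and meant for node $2$. The repairs cost $\frac13$, so the load is $\frac23$. Each of the nodes $1,\dots,5$ receives $\frac2{15}$ and deletes $\frac2{15}$, so their level is unchanged.

## IV. Coded Data Rebalancing for Random Churn

Under random removals, a cohort need not be filled completely by exports. If it repairs all of its lost bits, its level grows by a factor close to $e^\theta$ in $\theta K$ steps.

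This suggests filling each new cohort to a level $\nu<1$, letting it grow for $\theta K$ steps, and then holding its level constant. In equilibrium, the growing cohorts would have total mass $\theta\nu K$ and the others $\nu K$. This gives $\nu=\frac1{1+\theta}$ and a largest level of $\frac{e^\theta}{1+\theta}$. Lemma 3 makes this calculation rigorous, and Theorem 2 compares the resulting load with the converse.

Throughout this section $1<\sigma<\infty$, and $\tau$ is the unique positive solution of

$$
e^\tau=\sigma(1+\tau).
$$

### A. Coded data rebalancing scheme for random churn

Fix $\theta\in(0,\tau)$ and $\Lambda>0$. Put $\nu=\frac1{1+\theta}$, so that $\nu e^\theta<\sigma$. For large $K$, let

$$
b=\lfloor K^{2/3}\rfloor,\qquad\delta=\frac bK,\qquad R=\lfloor\theta/\delta\rfloor,\qquad N=\lceil\Lambda/\delta\rceil .
$$

A *round* consists of $b$ steps, and an *epoch* of $N$ rounds.

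Each epoch starts from the following cohort database. For $1-R\le j\le1$ there is a cohort $G_j$ with $\lfloor be^{j\delta}\rfloor$ nodes. Its mass is $\nu b$ if $j\le0$, and $0$ if $j=1$. All other nodes form one further cohort, of mass $K-R\nu b$.

This last cohort has $Ke^{-\theta}+o(K)$ nodes and mass $\nu K+o(K)$. Hence all initial levels are at most $\nu e^\theta+o(1)$, which is less than $\sigma$ for large $K$.

> **Algorithm 2: one epoch under random churn**
>
> 1. At the start of round $j\ge2$, the surviving nodes that arrived in round $j-1$ become a cohort $G_j$ of mass $0$.
> 2. During round $j\ge1$, call $G_{j-R},\dots,G_j$ *young* and all other cohorts *mature*.
>    - On a removal from a young cohort, run the basic step with $\rho=0$.
>    - On a removal from a mature cohort, run it with $\rho=\frac1r$ and destination $G_j$.
>    - On a removal from the pool, do nothing. New nodes join the pool.
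> 3. If these rules would produce a level above $\sigma$ or a cohort with fewer than $r$ nodes, *abort*: use copying instead for the rest of the epoch.
> 4. At the end of the last step, broadcast all $F$ bits and set up the starting database of the next epoch.

Copying gives the new node the content of the removed node and changes nothing else. Hence the scheme has skew at most $\sigma$ for every history.

**Lemma 3.** *Fix $\theta$ and $\Lambda$, and let $\eta\in(0,1)$ be so small that $\nu'=\nu+(4\Lambda+2)\eta$ satisfies $\nu'e^\theta\le(1-\eta)\sigma$. Under random churn, with probability $1-o(1)$ as $K\to\infty$, a given epoch has no abort and each of its rounds exports mass at most $\nu'b$.*

*Proof:* We first control the cohort sizes, which depend only on the history. A node survives $s$ steps with probability $(1-\frac1K)^s$. The survival events of two nodes are negatively correlated, because $1-\frac2K\le(1-\frac1K)^2$. So the number of survivors from any fixed set of nodes has variance at most its mean.

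For $j\le1$, the cohort $G_j$ is young during at most the first $j+R$ rounds. For $j\ge2$, it comes from $b$ nodes, each at most $(R+2)b$ steps old while $G_j$ is young. In both cases its expected size at the last moment when it is young is at least $b(e^{-\theta}-o(1))$, uniformly in $j$. At the end of the epoch, every cohort has expected size $\Omega(b)$.

There are $O(K/b)$ cohorts. By Chebyshev's inequality, the following holds with probability $1-O(K/b^2)=1-o(1)$.

(a) Every young cohort always has at least $(1-\eta)be^{-\theta}$ nodes, and every cohort always has more than $r$ nodes.

Next consider the steps up to and including the first abort, if there is one. Let $\xi_t$ be the level of the cohort of $k_t$ if that cohort is mature, and $0$ otherwise. Then $\xi_t\in[0,\sigma]$ is the mass that line 2 would export. Its conditional mean given the past is the total mature mass divided by $K$.

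The differences between $\xi_t$ and its conditional mean, set to zero after an abort, are martingale differences. By Kolmogorov's maximal inequality, the following holds with probability at least $1-\frac{N\sigma^2}{\eta^2b}=1-o(1)$.

(b) Within each round, all partial sums of these differences have absolute value at most $\eta b$.

Assume (a) and (b), and let $K$ be so large that $\sigma\delta\le\eta$. Let $Ku_j$ be the mature mass at the start of round $j$, and let $bz_j$ be the mass exported in that round. Put $u_j=z_j=\nu$ for $j\le0$.

During round $j$ the mature mass stays between $Ku_j-\sigma b$ and $Ku_j$. By (b), the mass assigned to $G_j$ is at most $(u_j+\eta)b$, even if we include a step that would abort. Also, $|z_j-u_j|\le2\eta$ for every round completed without an abort. After such a round $G_{j-R}$ becomes mature, so

$$
u_{j+1}=u_j+\delta(z_{j-R}-z_j)\le(1-\delta)u_j+\delta u_{j-R}+4\eta\delta .
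$$

Since $u_1=1-R\delta\nu\le\nu+\delta$, induction gives

$$
u_j\le\nu+\delta+4\eta\delta(j-1)\le\nu+\eta+4\eta\Lambda
$$

for every round $1\le j\le N$ reached without an abort. Thus each young cohort has mass at most $\nu'b$. By (a), its level is at most $\nu'e^\theta/(1-\eta)\le\sigma$. The level of a mature cohort does not change. Neither condition for a first abort can therefore occur. ∎

**Theorem 2.** *Let $r\ge3$ and $1<\sigma<\infty$, and put*

$$
U(\sigma)=\frac1\gamma+\frac{c}{r(1+\tau)}.
$$

*Then $\lim_{K\to\infty}C^*_{rand}(K,\sigma)=U(\sigma)$ in each of the following cases:*

*i) removals are graceful;*

*ii) removals are abrupt and $\tau\le(r-2)\ln\frac{r-1}{r-2}$.*

*For abrupt removals and every $\sigma>1$,*

$$
\left(1-\frac1{2r}\right)U(\sigma)\le\liminf_{K\to\infty}C^*_{rand}(K,\sigma)\le\limsup_{K\to\infty}C^*_{rand}(K,\sigma)\le U(\sigma).
$$

The threshold in ii) is at least $\ln2$ and tends to $1$ as $r\to\infty$. So ii) covers all $\sigma\le\frac2{1+\ln2}\approx1.181$ for every $r\ge3$, and its range approaches $\sigma<\frac e2$ for large $r$.

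*Proof:* We bound the load of Algorithm 2. For fixed $K$, the second term of (1) tends to zero as $F\to\infty$, uniformly over all steps, so we may omit it. A basic step then has load $\frac\ell\gamma$ plus $\frac cr$ times the exported mass. The levels of the $K$ nodes sum to $K$, counting pool nodes as level $0$. Hence the removed node has mean level $1$.

On the event in Lemma 3, an epoch exports mass at most $\nu'Nb$. Outside that event, each step has load at most $\sigma$. Line 4 adds load $\frac Kr$ once in $Nb\ge\Lambda K$ steps. Therefore

$$
C^*_{rand}(K,\sigma)\le\frac1\gamma+\frac{c\nu'}r+\frac1{r\Lambda}+o(1).
$$

Let $K\to\infty$, then $\eta\to0$, then $\Lambda\to\infty$, and finally $\theta\to\tau$. This gives the upper bound $U(\sigma)$. The lower bounds are proved in Appendix C. ∎

**Example 2.** Let $r=3$ with abrupt removals, and allow a node to exceed the average by ten percent. Then $\sigma=1.1$ and $\tau\approx0.502<\ln2$, so case ii) applies. A new cohort is filled to a level near $0.666$. It reaches a level near $1.1$ through repairs alone, in about $K/2$ steps. The optimal limiting load is $\frac12+\frac1{6(1+\tau)}\approx0.611$. It is $\frac23$ under worst-case churn, and $1$ under exact balance.

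## Appendix A: An Entropy Inequality for One Step

Fix a step $t$, the history up to $t$, and the seed. Only $W$ is now random. Write $V=V_t$. For $n\in V$, let $D_n$ and $D'_n$ be the indices stored at $n$ before and after the step. For the new node, $D_n=\emptyset$. Let $L$ be the set of lost indices.

Let $X$ be the string of all bits broadcast in the step. It is a function of $W$. Its possible values form a prefix-free set, so its expected length is at least $H(X)$. For $A\subseteq[F]$ and $n\in V$, put

$$
f(A)=H(X\mid W_{\overline A}),\qquad J_n(A)=I(X;W_{D_n}\mid W_{\overline A}).
$$

The function $f$ is nondecreasing, and $f([F])=H(X)$.

**Lemma 4.** *Order a set $A\subseteq[F]$ in any way. For $i\in A$, let $A_{<i}$ be the set of elements of $A$ before $i$, and put $x_i=I(X;W_i\mid W_{\overline A},W_{A_{<i}})$. Then $\sum_{i\in A}x_i=f(A)$. Moreover, for every $n\in V$ and every $R_n\subseteq D'_n\setminus D_n$,*

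$$
\sum_{i\in A\cap(D_n\cup R_n)}x_i\ \ge\ |A\cap R_n|+J_n(A). \tag{4}
$$

*Proof:* The first claim is the chain rule, since $X$ is a function of $W$. Let $B=A\cap(D_n\cup R_n)$. The file bits are independent and conditioning reduces entropy. So for $i\in B$,

$$
x_i=1-H(W_i\mid X,W_{\overline A},W_{A_{<i}})\ge I(X;W_i\mid W_{\overline A},W_{B\cap A_{<i}}).
$$

Summing over $B$ gives

$$
\sum_{i\in B}x_i\ge I(X;W_B\mid W_{\overline A})=J_n(A)+I(X;W_{A\cap R_n}\mid W_{\overline A},W_{D_n}).
$$

The last term equals $|A\cap R_n|$, because $X$ and $W_{D_n}$ determine $W_{R_n}$. ∎

**Lemma 5.** *Suppose that the removal is abrupt. Let $Y\subseteq V$, and let $Z\subseteq A$ be disjoint from $D_n$ for every $n\in V\setminus Y$. Then $\sum_{n\in Y}J_n(A)\ge f(Z)$.*

*Proof:* For each proper prefix $v$ of a possible value of $X$, let $E_v$ be the event that $X$ begins with $v$. Let $B_v$ be the next bit on this event. By the chain rule,

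$$
f(Z)=\sum_v\mathbb P(E_v)\,H(B_v\mid W_{\overline Z},E_v),\qquad
J_n(A)=\sum_v\mathbb P(E_v)\,I(B_v;W_{D_n}\mid W_{\overline A},E_v).
$$

Let $n$ be the sender at $v$. On $E_v$, the bit $B_v$ is a function of $W_{D_n}$. If $n\notin Y$, then $D_n\subseteq\overline Z$, and $v$ contributes nothing to $f(Z)$. If $n\in Y$, then

$$
H(B_v\mid W_{\overline Z},E_v)\le H(B_v\mid W_{\overline A},E_v)=I(B_v;W_{D_n}\mid W_{\overline A},E_v).
$$

All remaining terms of $\sum_{n\in Y}J_n(A)$ are nonnegative. ∎

The next lemma is the removal converse of [1], [2], in a conditional form that allows interaction.

**Lemma 6.** *For every $A\subseteq[F]$, we have $f(A)\ge|A\cap L|/\gamma$.*

*Proof:* Since $f$ is nondecreasing, we may assume that $A\subseteq L$. For each $i\in A$, choose one node $n$ with $i\in D'_n\setminus D_n$, and put $i$ in $R_n$. Each $i\in A$ then lies in exactly $r$ of the sets $D_n\cup R_n$. Summing (4) over $V$ gives

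$$
rf(A)\ge|A|+\sum_{n\in V}J_n(A).
$$

The last sum is nonnegative, which settles the graceful case. In the abrupt case it is at least $f(A)$, by Lemma 5 with $Y=V$ and $Z=A$. ∎

Call a function $\varphi:\{0,\dots,r\}\to[0,1]$ *admissible* if $\varphi(0)=0$, $\varphi(r)=1$, $\varphi$ is nondecreasing, and $\varphi(j)/j$ is nonincreasing for $j\ge1$.

**Lemma 7.** *Let $Y\subseteq V$. For $i\in[F]$, put*

$$
h_i=|\{n\in Y:i\in D_n\}|,\qquad p_i=|\{n\in Y:i\in D'_n\}|.
$$

*For every admissible $\varphi$, the inequality*

$$
H(X)\ \ge\ \frac{|L|}\gamma+c\sum_{i\in[F]}\varphi(p_i)-c\sum_{i\notin L}\varphi(h_i)-\sum_{i\in L}\chi(h_i) \tag{5}
$$

*holds with $\chi=\varphi$. For an abrupt removal, it also holds with $\chi(r-1)=c$ and $\chi(h)=\varphi(h)$ for $h\le r-2$.*

*Proof:* Put $j_i=\max(h_i,p_i)\le r$. At least $j_i-h_i$ nodes $n\in Y$ have $i\in D'_n\setminus D_n$. Choose exactly that many, and put $i$ in their sets $R_n$. Then $i$ lies in exactly $j_i$ of the sets $D_n\cup R_n$ with $n\in Y$.

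Order $[F]$ so that $j_i$ is nonincreasing, and define $x_i$ as in Lemma 4 with $A=[F]$. For $0\le d\le r$, the set $A_d=\{i:j_i\le d\}$ is a final segment of this order. Hence Lemma 4 applies to each $A_d$ with these same numbers $x_i$.

Define $e_i=0$, except when the removal is abrupt, $i\in L$ and $h_i=r-1$. In that case put $e_i=1$ if $p_i<r$, and $e_i=\frac1{r-1}$ if $p_i=r$. We claim that

$$
\sum_{n\in Y}J_n(A_d)\ge\sum_{i\in A_d}e_i. \tag{6}
$$

Only the abrupt case needs proof. Let $Z=\{i\in A_d:e_i>0\}$. Split it into $Z_1$, where $p_i<r$, and $Z_2$, where $p_i=r$. No node outside $Y$ holds a bit of $Z$ before the step. Each bit of $Z_1$ is decoded by such a node. So $W_{Z_1}$ is a function of $X$ and $W_{\overline Z}$. Using Lemma 6,

$$
f(Z)=I(X;W_{Z_1}\mid W_{\overline Z})+f(Z_2)\ge|Z_1|+\frac{|Z_2|}{r-1}.
$$

Lemma 5 now gives (6).

Summing (4) over $n\in Y$ and using (6), we get the first inequality below. The second is Lemma 6. Both hold for every $d$:

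$$
\sum_{i\in A_d}\bigl(j_ix_i-(j_i-h_i+e_i)\bigr)\ge0,\qquad
\sum_{i\in A_d}\Bigl(x_i-\frac{\mathbb I(i\in L)}\gamma\Bigr)\ge0. \tag{7}
$$

Any nonnegative nonincreasing function of $j\in\{0,\dots,r\}$ is a nonnegative combination of the functions $\mathbb I(j\le d)$. So each sum in (7), taken over all of $[F]$, stays nonnegative when its $i$-th term is weighted by such a function of $j_i$.

Weight the first sum by $w(j)=\varphi(j)/j$, with $w(0)=w(1)$. Weight the second by $1-\varphi(j)$. When we add them, every $x_i$ has coefficient $1$. Therefore $H(X)\ge\sum_i\beta_i$, where

$$
\beta_i=w(j_i)(j_i-h_i+e_i)+\frac{1-\varphi(j_i)}\gamma\,\mathbb I(i\in L).
$$

It remains to bound each $\beta_i$. Since $w(j_i)\le w(h_i)$, we have $w(j_i)(j_i-h_i)\ge\varphi(j_i)-\varphi(h_i)\ge0$. For $i\notin L$, this gives

$$
\beta_i\ge c\bigl(\varphi(j_i)-\varphi(h_i)\bigr)\ge c\varphi(p_i)-c\varphi(h_i).
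$$

For $i\in L$, it gives

$$
\beta_i\ge\frac1\gamma+c\varphi(j_i)-\varphi(h_i)\ge\frac1\gamma+c\varphi(p_i)-\varphi(h_i).
$$

This proves (5) with $\chi=\varphi$.

Finally, let the removal be abrupt, with $i\in L$ and $h_i=r-1$. If $p_i=r$, then $\beta_i=\frac1r(1+\frac1{r-1})=\frac1{r-1}$. If $p_i<r$, then $\beta_i=\frac{\varphi(r-1)}{r-1}+\frac{1-\varphi(r-1)}{r-1}=\frac1{r-1}$. In both cases $\beta_i\ge\frac1\gamma+c\varphi(p_i)-c$, which proves the second form of (5). ∎

In the next two appendices the history is random, and independent of the file and the seed. Let $L_t$ be the set of indices lost in step $t$, and define the *excess*

$$
\Delta_t=\mathbb E(l_t)-\frac{\mathbb E|L_t|}\gamma .
$$

By Lemma 6, $\Delta_t\ge0$. We apply Lemma 7 for each history and seed, and then take expectations.

## Appendix B: Converse for Worst-Case Churn

We prove (3). Put $a=\lceil\frac{rK}{r+\gamma-1}\rceil$ and $M=K-a$. Since $K>r$ and $\gamma\ge2$, we have $M\ge1$. The choice of $a$ gives

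$$
rM\le(\gamma-1)a. \tag{8}
$$

In each step, remove a uniformly random node among the $a$ nodes with the smallest labels. The $M$ newest nodes are thus protected. A maximum over histories is at least this average, so it suffices to bound the expected communication.

Let $S_t$ be the expected total number of bits on the $M$ newest nodes after step $t$. Then

$$
\mathbb E|L_{t+1}|=\frac{rF-S_t}a. \tag{9}
$$

A scheme can reduce its losses by making $S_t$ large. We show that it pays at least as much in excess as it saves in repair.

Fix $t\ge0$. For $0\le s\le M$, let $Y_s=\{K+t+1,\dots,K+t+s\}$. None of these nodes is removed by step $t+M$. Let $j_i(s)$ be the number of copies of bit $i$ on $Y_s$ after step $t+s$. Thus $j_i(0)=0$ and $\sum_i\mathbb E\,j_i(M)=S_{t+M}$. Define

$$
\varphi_s(j)=\frac jr\exp\left(\frac{(M-s)(r-j)}{(\gamma-1)a}\right).
$$

With $y=j/r$, this has the form $ye^{\alpha(1-y)}$, where $0\le\alpha\le1$ by (8). Its derivative in $y$ is $(1-\alpha y)e^{\alpha(1-y)}\ge0$ on $[0,1]$. Its ratio to $y$ is nonincreasing. Hence $\varphi_s$ is admissible.

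For $1\le s\le M$, apply Lemma 7 in step $t+s$ with $Y=Y_s$ and $\chi=\varphi=\varphi_s$. Here $h_i=j_i(s-1)$ and $p_i=j_i(s)$. Given the seed and the earlier history, bit $i$ is lost with probability at most $(r-h_i)/a$. Since $1-c=\frac c{\gamma-1}$, the conditional mean of the term subtracted for bit $i$ in (5) is at most

$$
c\,\varphi_s(h_i)\left(1+\frac{r-h_i}{(\gamma-1)a}\right)\le c\,\varphi_{s-1}(h_i).
$$

It follows that

$$
\Delta_{t+s}\ge c\sum_i\mathbb E\bigl[\varphi_s(j_i(s))-\varphi_{s-1}(j_i(s-1))\bigr].
$$

The sum over $s$ telescopes. Since $\varphi_0(0)=0$ and $\varphi_M(j)=j/r$,

$$
\sum_{s=1}^M\Delta_{t+s}\ge\frac cr\,S_{t+M}.
$$

Now let $T\ge M$, and sum over $0\le t\le T-M$. Each excess is nonnegative and occurs at most $M$ times. Also $\frac c{rM}\ge\frac1{\gamma a}$ by (8). Hence

$$
\sum_{t=1}^T\Delta_t\ge\frac1{\gamma a}\sum_{t=M}^TS_t .
$$

Combining this with (9), and using $0\le S_t\le rF$, we obtain

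$$
\sum_{t=1}^T\mathbb E(l_t)\ge\frac1{\gamma a}\left(\sum_{t=0}^{T-1}(rF-S_t)+\sum_{t=M}^TS_t\right)\ge\frac{(T-M)\,rF}{\gamma a}.
$$

Divide by $T\lambda F$ and let $T\to\infty$. This gives $C_{wc}\ge\frac K{\gamma a}$, which is (3). No assumption on the skew was used. ∎

## Appendix C: Converse for Random Churn

Consider any scheme with skew at most $\sigma$. Let $M=\lfloor\tau K\rfloor$, with $K$ so large that $M\ge1$, and fix $t\ge0$. For $0\le s\le M$, let $Y_s=V_{t+s}\setminus V_t$. Let $j_i(s)$ be the number of copies of bit $i$ on $Y_s$ after step $t+s$. Thus $j_i(0)=0$.

Each node of $V_t$ survives $M$ steps with probability $(1-\frac1K)^M$. For every history in which it survives, its expected content is at most $\sigma\lambda F$. Hence

$$
\sum_i\mathbb E\,j_i(M)\ge rF\,\pi_K,\qquad\text{where }\ \pi_K=1-\sigma\left(1-\frac1K\right)^M\longrightarrow\frac\tau{1+\tau}. \tag{10}
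$$

For $1\le s\le M$, apply Lemma 7 in step $t+s$ with $Y=Y_s$. Condition on the seed and the earlier history, and write $j=j_i(s-1)$. There are three possibilities for bit $i$:

- with probability $\frac jK$, it is lost and $h_i=j-1$;
- with probability $\frac{r-j}K$, it is lost and $h_i=j$;
- otherwise it is not lost and $h_i=j$.

Therefore

$$
\Delta_{t+s}\ge c\sum_i\mathbb E\bigl[\varphi(j_i(s))-\widehat\varphi(j_i(s-1))\bigr], \tag{11}
$$

where

$$
\widehat\varphi(j)=\varphi(j)+\frac{j\chi(j-1)+(r-j)\chi(j)-rc\,\varphi(j)}{cK}. \tag{12}
$$

Terms with coefficient zero are omitted in (12).

*A linear potential.* Take $\chi(j)=\varphi(j)=j/r$. Then (12) gives $\widehat\varphi=q\varphi$, with

$$
q=1+\frac\kappa K,\qquad\kappa=\frac{r-1}c-r=\frac{r-\gamma}{\gamma-1}.
$$

Multiply (11) by $q^{M-s}$ and sum over $s$. The sum telescopes, and (10) yields

$$
\sum_{s=1}^Mq^{M-s}\Delta_{t+s}\ge cF\pi_K .
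$$

Sum this over $0\le t\le T-M$. Each excess is nonnegative and has total weight at most $Q=\sum_{s=0}^{M-1}q^s$. Since $\mathbb E|L_t|=\lambda F$, letting $T\to\infty$ gives

$$
C_{rand}\ge\frac1\gamma+\frac cr\cdot\frac{K\pi_K}Q. \tag{13}
$$

For graceful removals, $\kappa=0$ and $Q=M$. The right side of (13) then tends to $U(\sigma)$. This proves case i) of Theorem 2.

For abrupt removals, $\kappa=\frac1{r-2}$. Put $x=\frac\tau{r-2}$, so that $Q/K\to\tau(e^x-1)/x$. Since $\frac x{e^x-1}\ge1-\frac x2$, the limit of the right side of (13) is at least

$$
U(\sigma)-\frac{cx}{2r(1+\tau)}\ \ge\ U(\sigma)-\frac1{2r(r-1)}\ \ge\ \left(1-\frac1{2r}\right)U(\sigma).
$$

This is the lower bound of Theorem 2 for general $\sigma$.

*A sharper potential for abrupt removals.* Now $c=\frac{r-2}{r-1}$ and $q=1+\frac1{(r-2)K}$. For $z\ge1$, define

$$
\varphi_z(j)=\begin{cases}zj/r,&0\le j\le r-2,\\ \bigl((r-2)z+1\bigr)/r,&j=r-1,\\ 1,&j=r.\end{cases}
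$$

We have $\frac zr\ge\frac{\varphi_z(r-1)}{r-1}\ge\frac1r$. Also, $\varphi_z(r-1)\le1$ if $z\le\frac{r-1}{r-2}$. So $\varphi_z$ is admissible for $1\le z\le\frac{r-1}{r-2}$.

Use the second form of Lemma 7, with $\chi(r-1)=c$. The numerator in (12) then takes the following values.

- For $j\le r-2$, it is $\frac{zj}r(r-1-rc)=\frac{zj}{r(r-1)}$.
- For $j=r-1$, it is $\frac{(r-1)(r-2)z}r+c-c\bigl((r-2)z+1\bigr)=\frac{(r-2)z}{r(r-1)}$.
- For $j=r$, it is $rc-rc=0$.

Dividing by $cK$, we find that $\widehat{\varphi_z}=\varphi_{qz}$.

Under the assumption of case ii), $q^M\le e^{\tau/(r-2)}\le\frac{r-1}{r-2}$. We may therefore take $\varphi=\varphi_z$ with $z=q^{M-s}$ in (11). The sum over $s$ now telescopes without weights. Since $\varphi_z(j)=j/r$ when $z=1$, (10) gives

$$
\sum_{s=1}^M\Delta_{t+s}\ge cF\pi_K .
$$

Summing over $t$ as before proves (13) with $M$ in place of $Q$. The right side then tends to $U(\sigma)$, which proves case ii). ∎
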